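# Quantum Perceptrons with Polylogarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study perceptrons whose examples are classical $D\times D$ Hermitian matrices of norm at most one and whose weights form a quantum state. We assume that a fixed unknown state separates the data with margin $\gamma$, and we charge only for memory kept between examples. Our main result is an online algorithm with $\mathrm{poly}(\log D,\log T,1/\gamma)$ qubits that makes $(D/\gamma)^{O(1/\gamma)}$ expected mistakes on any $T$ examples, even adaptively chosen ones. The exponent is optimal up to a constant factor: for fixed $\gamma\le1/4$ and large $D$, adaptive examples force $D^{\Omega(1/\gamma)}$ mistakes from every learner with $D^{\gamma/100}$ qubits. For $\gamma\le 1/2$, classical learners with $o(\sqrt D)$ bits can be made to err on a third of all examples. As a consequence of our algorithm, every concept class that has a $q$-qubit representation can be learned online with $O(q^{5/2}\log T)$ qubits and $2^{O(q)}$ expected mistakes. A second algorithm, for independent examples, trains a polylogarithmic-size state of error $\epsilon$ from $D\cdot\mathrm{poly}(\log D,1/\gamma,1/\epsilon)$ examples.

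## 1. Introduction

Quantum machine learning asks whether quantum computers can learn better, and not only faster, from classical data. The perceptron is a natural test case because its performance has an exact measure, the mistake bound [1]. Wiebe, Kapoor and Svore [2] sped up perceptron training with Grover's search and proposed a quantum improvement of the mistake bound. That proposal rests on a sampling estimate that fails in high dimension [3]. They closed by asking for quantum perceptron models that have no classical analogue.

The natural candidate keeps its weights in the amplitudes of a quantum state, so that $D$ weights occupy $\log D$ qubits. Such a state can *represent* classifiers that no small classical memory can [4]. It is much less clear that it can be *trained* online. Every prediction disturbs the weights, they cannot be copied, and there is no room to store old examples from which to rebuild them.

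Earlier work avoids this difficulty. The online learners of Aaronson, Chen, Hazan, Kale and Nayak [5] make $O(\gamma^{-2}\log D)$ mistakes, but they keep a $D\times D$ matrix or the past examples. Exponential quantum savings in memory are known for streaming problems such as maximum directed cut [6], and Zhao et al. [7] obtain them for classification from randomly sampled data. Voronova [8] rebuilds consumed states for a matching problem when the stream is in random order. Classical online learning with small memory has been studied for the experts problem [9, 10], where a stored expert can be read without harm.

We give two training algorithms. The first, our main result, works for arbitrary separable streams. It uses polylogarithmically many qubits, and its mistake bound does not grow with the length of the stream. We also show that the exponent $1/\gamma$ in this bound is necessary. The classical lower bound that completes the exponential separation is a direct application of [4]. The second algorithm treats independent examples and applies amplitude amplification to a version space. Its sample complexity is nearly linear in $D$ and polynomial in $1/\gamma$.

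Several ingredients come from earlier work. Learning by postselecting a maximally mixed state is due to Aaronson [11]. Adding noise to make a collective measurement gentle follows [12, 13]. Layered pools that are insensitive to any one member appear in [10]. Our complex learning rate is motivated by the multivariate Golden–Thompson inequality [14], and a random real rate is used for online PCA in [15]. The lower bound combines linear traitor tracing [16], tracing against small memory [17], and guessing the learner's memory as in [10]. The second algorithm uses Freund's boost-by-majority potential [18].

We first describe the model and the subroutines that we need. We then present and analyze the two algorithms, leaving three technical lemmas to the appendix.

## 2. Background

### 2.1 Perceptrons and Memory

An example is a pair $(X,y)$, where $X$ is a Hermitian $D\times D$ matrix with operator norm $\|X\|\le1$ and $y\in\{\pm1\}$. A density matrix $\rho_*$, the *target*, separates the examples with margin $\gamma\in(0,1]$ if each of them satisfies
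$$y\operatorname{tr}(X\rho_*)\ge\gamma. \tag{1}$$

The ordinary perceptron is a special case. For real unit vectors $\phi,w$ and an extra basis vector $e_0$, take $X=\phi e_0^T+e_0\phi^T$ and the pure state $(e_0+w)/\sqrt2$. The trace is then $w^T\phi$. Diagonal matrices give weighted majorities of $D$ features.

In each of $T$ rounds, an online learner receives a classical description of $X$, predicts its label, and is told $y$. An adversary fixes $\rho_*$ before the first round. It may then choose each example, subject to (1), after seeing all earlier predictions. For upper bounds we condition on the adversary's randomness, so that it is deterministic.

A learner *has $S$ qubits* if everything that it keeps between rounds, including classical data, fits in $S$ qubits. It knows $D,\gamma,T$ and the round number, and within a round it may apply any quantum operation. Classical learners with $S$ bits are defined in the same way. We count memory, mistakes and examples, and make no claims about gate complexity.

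### 2.2 Quantum Subroutines

The first algorithm needs only measurements. The second uses three known subroutines, each with $O(1)$ ancilla qubits.

**Thresholding** [19, Corollary 18 and Lemma 29, applied to $\sin H$]. Let $0\preceq H\preceq I$, $0<\Delta\le\theta\le1/4$ and $0<\nu<1/2$. With $O(\Delta^{-1}\log(1/\nu))$ uses of controlled $e^{\pm iH}$ one can implement a unitary that has $f(H)$ as a block. Here $f$ is real, $|f|\le1$, $f\ge1-\nu$ on $[0,\theta]$, and $|f|\le\nu$ on $[\theta+\Delta,1]$.

**Amplification** [19, Theorem 26]. Let $A=\sum_i s_iw_iv_i^\dagger$ be the singular value decomposition of a block of a unitary $U$. With $O(s^{-1}\log(1/\delta))$ uses of $U$ and $U^\dagger$ one can implement a unitary that maps each unit vector $\sum_{s_i\ge s}c_iv_i$ to within $\delta$ of $\sum_{s_i\ge s}c_iw_i$.

**Simulation from samples** [20]. Let $H=\mathbb E h$ for a random Hermitian $h$ with $\|h\|\le1$. Applying $e^{ih/N}$ for $N$ independent samples gives a channel within diamond distance $O(1/N)$ of $e^{iH}$. The same holds for inverse and controlled versions.

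The lower bound uses matrix hypercontractivity [21, Theorem 1]. For a matrix-valued function $G$ on a Boolean cube, with Fourier coefficients $\hat G(W)$, and for Schatten norms with $1\le p\le2$,
$$\sum_W(p-1)^{|W|}\|\hat G(W)\|_p^2\le\big(\mathbb E_x\|G(x)\|_p^p\big)^{2/p}.$$
On $q$ qubits with $p=1+1/q$ we have $\|Y\|_p\le\|Y\|_1\le2\|Y\|_p$. Hence
$$\sum_{|W|=d}\|\hat G(W)\|_1^2\le4q^d\max_x\|G(x)\|_1^2. \tag{2}$$

## 3. Online quantum perceptron

At margin $1$ there is an easy algorithm. Keep one register, measure the sign of $X$, and reset the register to $I/D$ after each mistake. A reset produces the target with probability $1/D$, and the target is never disturbed.

This fails at smaller margins. To withstand $T$ predictions we need $k\approx\gamma^{-2}\log T$ copies of the target, and guessing them all takes $D^k>T$ resets. We therefore have to improve imperfect registers while we are using them.

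Our algorithm keeps a population of $D$-dimensional registers, called *voters*, on levels $0,\dots,L-1$. Let $L$ be the least positive integer with
$$e^{\gamma^2L/16}\ge2D(L+1), \tag{3}$$
so that $L=O(\gamma^{-2}\log(D/\gamma))$. Set
$$\beta=\frac{2\ln T}{\gamma},\qquad k=\Big\lceil\frac{12\beta\sqrt L}{\gamma}\Big\rceil,\qquad r=e^{-\gamma/4},\qquad\omega=e^{2\pi i/(L+1)}.$$

Each voter has a classical *tag* $z\in\{r,r\omega,\dots,r\omega^L\}$, fixed for its lifetime. For an example $(X,y)$ define
$$B=\frac{I-yX}{2},\qquad F_z=I-(1-z)B.$$
Since $0\preceq B\preceq I$, we have $\|F_z\|\le1$ whenever $|z|\le1$. To *filter* a voter is to measure it with Kraus operators $F_z$ (it passes) and $(I-F_z^\dagger F_z)^{1/2}$ (it is killed). Up to normalization, a passing voter undergoes the perceptron update
$$w\leftarrow w+\eta\,yXw,\qquad \eta=\frac{1-z}{1+z},$$
with a complex learning rate.

**Algorithm 1: Online quantum perceptron.** Start with no voters. In each round:

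1. If no level holds at least $k$ voters, create $k$ voters on level $0$, each in the state $I/D$, with independent uniform tags.
2. Let the *committee* be the first $k$ voters on the highest level that holds at least $k$.
3. Let $\bar X=\frac1k\sum_iX^{(i)}$, where $X^{(i)}$ acts on committee member $i$. Measure with Kraus operators $M_\pm=(I+e^{\mp2\beta\bar X})^{-1/2}$ and predict the outcome.
4. If the prediction is wrong, filter every committee member. Discard those that are killed and promote the others by one level. A voter that reaches level $L$ *retires* and is also discarded.

**Theorem 1.** *Let $D,T\ge2$ and $0<\gamma\le1$. In the model of Section 2.1:*

*(a) Algorithm 1 has $O(\gamma^{-5}\log^{5/2}(D/\gamma)\log T)$ qubits. Against every adversary, its expected number of mistakes is at most $(D/\gamma)^{O(1/\gamma)}$.*

*(b) Suppose that $\gamma\le1/4$, $S+\gamma^{-2}\log_2D\le D^{\gamma/50}$ and $T\le D^{1/(40\gamma)}$. For every learner with $S$ qubits, some adaptive adversary forces at least $T/3$ expected mistakes, using only diagonal examples.*

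*(c) There is a constant $c>0$ with the following property. If $\gamma\le1/2$ and $4$ divides $D$, then for every $T$, every classical learner with at most $c\sqrt D$ bits makes at least $T/3$ expected mistakes on some stream of independent, identically distributed examples.*

For example, fix $\gamma\le1/4$, let $D$ be large, and let $T$ be quasipolynomial in $D$ and at least $D^{1/\gamma}$. The optimal mistake bound with $\mathrm{polylog}(D)$ qubits is then $D^{\Theta(1/\gamma)}$. With $\mathrm{polylog}(D)$ bits it is $\Theta(T)$.

The proof uses three lemmas. The first says that a committee that errs loses many of its members.

**Lemma 1.** *Let $\alpha=1-\gamma/4+\gamma^2/8$. Condition on any history up to step 3 of a round, and let $\pi$ be the probability of a mistake in that round. The expected number of promotions in the round is at most $\alpha k\pi+k/T$.*

The second says that each voter nevertheless has a comparatively good chance of never being killed. Both the margin and the disturbance caused by predictions enter here.

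**Lemma 2.** *Conditioned on any history that leads to the creation of a voter, the probability that this voter is never killed is at least*
$$p=\frac{\exp(-\gamma L/4+3\gamma^2L/16)}{D(L+1)}.$$

The third supplies a hard stream that rarely violates the margin.

**Lemma 3.** *Under the assumptions of Theorem 1(b), there is a random process that draws a diagonal target and then adaptively produces $N\ge100T$ diagonal examples, with the following properties. Every learner with $S$ qubits makes at least $0.49N$ expected mistakes. Against every such learner, any fixed window of $T$ consecutive examples satisfies (1) throughout with probability at least $0.98$.*

*Proof of Theorem 1.* (a) A level receives voters only when it holds fewer than $k$, and it receives at most $k$ at a time. There are therefore fewer than $2kL$ voters in memory. Each needs $O(\log(DL))$ qubits including its tag, which gives the memory bound.

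Let $a_j$ be the expected number of voters that ever arrive at level $j$, for $0\le j\le L$. Let $m_j$ be the expected number of mistakes made by committees on level $j$. Each such mistake removes $k$ voters from that level, so $km_j\le a_j$. Let $e_j$ be $k/T$ times the expected number of rounds whose committee is on level $j$, so that $\sum_je_j=k$. Lemma 1 gives
$$a_{j+1}\le\alpha km_j+e_j\le\alpha a_j+e_j.$$
It follows that
$$a_L\le\alpha^La_0+k,\qquad\sum_{j<L}a_j\le\frac{a_0+k}{1-\alpha}. \tag{4}$$

By (3),
$$\frac{\alpha^L}{p}\le D(L+1)\,e^{-\gamma^2L/16}\le\frac12.$$
A voter that is never killed either retires or is still in memory at the end. Lemma 2 and (4) therefore give
$$pa_0\le a_L+2kL\le\frac{pa_0}{2}+3kL,$$
so $a_0\le6kL/p$. Since $1-\alpha\ge\gamma/8$, the expected number of mistakes is
$$\sum_jm_j\le\frac8\gamma\Big(\frac{6L}p+1\Big)\le\frac{56\,DL(L+1)\,e^{\gamma L/4}}{\gamma}=(D/\gamma)^{O(1/\gamma)}.$$

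(b) Let $\mu$ be the learner's worst-case expected number of mistakes in $T$ rounds. Restart the learner every $T$ rounds and run it against the process of Lemma 3.

Consider one complete window between restarts. A valid adversary can draw the target, simulate the earlier rounds privately, and then play this window. From the first violation of (1) onward it substitutes the example $(I,+1)$. It departs from the process with probability at most $0.02$, so the window contributes at most $\mu+0.02T$ expected mistakes. Allowing for a final incomplete window,
$$0.49N\le\frac NT(\mu+0.02T)+T.$$
Since $T\le N/100$, we get $\mu\ge0.46T$.

(c) Draw $x\in\{\pm1\}^D$ uniformly and let $\rho_*=xx^T/D$. For each example, draw a uniform label $y$ and a uniform set $\mathcal M$ of $D/4$ disjoint pairs, and put
$$X=y\sum_{\{i,j\}\in\mathcal M}x_ix_j\,(e_ie_j^T+e_je_i^T).$$
Then $\|X\|=1$ and $y\operatorname{tr}(X\rho_*)=1/2$.

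This is the hard distribution for the Partial Matching problem. Gavinsky et al. [4, Theorem 2 and Section 3.3] show that any rule that sees $X$ and a message of at most $c\sqrt D$ bits about $x$ mispredicts $y$ with probability at least $1/3$. Once we fix the randomness of the learner and of the earlier examples, the learner's memory before a round is such a message. Summing over rounds and fixing the worst $x$ proves the claim. ∎

Theorem 1 extends beyond perceptrons. Consider a class of partial $\pm1$-valued functions on a finite domain. It has a *$q$-qubit representation* if there are $q$-qubit states $\rho_f$ and two-outcome measurements, one for each point $x$, such that measuring $\rho_f$ returns $f(x)$ with probability at least $2/3$ wherever $f$ is defined. The least such $q$ is the one-way quantum communication complexity of the class. Up to a polynomial and the dependence on $\log T$, it also determines the memory needed for online learning.

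**Corollary 1.** *A class with a $q$-qubit representation, $q\ge1$, can be learned online over $T\ge2$ rounds with $O(q^{5/2}\log T)$ qubits and $2^{O(q)}$ expected mistakes, for a fixed target and adaptive examples. Conversely, a learner with $S$ qubits and at most $T/3$ expected mistakes yields a representation with $S+\lceil\log_2T\rceil$ qubits.*

*Proof.* Let $E_x$ be the measurement operator for the outcome $+1$. Apply Theorem 1(a) with $X=2E_x-I$, $D=2^q$ and $\gamma=1/3$.

For the converse, fix $f$ and a distribution on its domain. Run the learner on independent examples, stop before a uniformly random round $t$, and keep $t$ and the memory. Applied to this state, the learner's prediction rule has error at most $1/3$ under that distribution. The error is bilinear in the state and the distribution. By the minimax theorem, one state has error at most $1/3$ at every point. ∎

## 4. Quantum version space perceptron

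We now suppose that the examples are independent draws from a distribution satisfying (1). This includes the uniform sampling model of [2]. The goal is a state of $k$ voters that classifies a fresh example well. Each voter is measured with $\{(I\pm X)/2\}$, and the majority of the outcomes is the prediction.

A random state of $k$ voters may be good only with probability about $D^{-k}$. We therefore define a version space for partial committees and add one voter at a time.

Let $0<\epsilon\le1/2$. In this section $k$ is the least odd integer with $e^{-k\gamma^2/2}\le\epsilon/(8k)$, so that $k=O(\gamma^{-2}\log(1/\gamma\epsilon))$. Put
$$\Delta=\frac{\epsilon}{8k},\qquad\theta_j=(3j+1)\Delta\quad(0\le j\le k).$$

For a given example, measure $j$ voters and replace the other $k-j$ votes by independent coins, each correct with probability $(1+\gamma)/2$. Let $h_j(X,y)$ be the operator whose expectation is the probability that the majority is wrong, and let $H_j=\mathbb E\,h_j(X,y)$. Define the version space $V_j$ as the span of the eigenvectors of $H_j$ with eigenvalue at most $\theta_j$.

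By Hoeffding's inequality the scalar $H_0$ is at most $\theta_0$, so the empty committee lies in $V_0$. Every state supported on $V_k$ has error at most $\theta_k\le\epsilon/2$. The next theorem connects consecutive spaces.

**Theorem 2.** *Let $j<k$, and let $\sigma$ be any state of $j$ voters with $\operatorname{tr}(H_j\sigma)\le\theta_j+\Delta$. Measuring $H_{j+1}$ on $\sigma\otimes I/D$ gives a value at most $\theta_j+2\Delta$ with probability at least $1/(3kD)$.*

*Proof.* On every example, a voter in the state $\rho_*$ is correct at least as often as the coin that it replaces, independently of the other votes. Hence $\operatorname{tr}(H_{j+1}(\sigma\otimes\rho_*))\le(3j+2)\Delta$. By Markov's inequality, the measured value on $\sigma\otimes\rho_*$ is at most $(3j+3)\Delta$ with probability at least $1/(3j+3)$. The result follows from $I/D\succeq\rho_*/D$. ∎

Because this holds for every good $\sigma$, we can amplify the success probability without preparing the first $j$ voters again. Set
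$$\delta=\frac{\epsilon}{32k},\qquad s=\frac{\delta}{\sqrt{3kD}},\qquad\nu=\delta s.$$
Let $P_j$ be the thresholding of $H_j$ at $\theta_j$, and let $Q_j$ be the thresholding of $H_{j+1}$ at $\theta_j+2\Delta$, both with parameters $\Delta,\nu$. Let $\Omega$ be a maximally entangled state of a new voter and a reference register. Define
$$A_ju=(Q_j\otimes I)(P_ju\otimes\Omega).$$
This is a block of a unitary built from the two thresholding circuits.

**Algorithm 2: Quantum version space perceptron.** For $j=0,\dots,k-1$:

1. Apply the amplification of $A_j$, with parameters $s,\delta$, to the current $j$ voters. Simulate each call to controlled $e^{\pm iH_j}$ or $e^{\pm iH_{j+1}}$ from fresh examples.
2. Discard the reference register and the ancillas.

**Theorem 3.** *Given independent examples separated with margin $\gamma$, Algorithm 2 uses $O(\gamma^{-2}\log(1/\gamma\epsilon)\log D)$ qubits and $D\cdot\mathrm{poly}(\log D,1/\gamma,1/\epsilon)$ examples. Its output misclassifies a fresh example with probability at most $\epsilon$, taken over all examples and measurements.*

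*Proof.* Assume first that the simulations are exact. For a unit vector $u$, write $P_ju=u_1+u_2$, where $u_1$ is the component on eigenvalues of $H_j$ at most $\theta_j+\Delta$. Then $\|u_2\|\le\nu$, and Theorem 2 gives
$$\|A_ju\|\ge\frac{(1-\nu)\|u_1\|}{\sqrt{3kD}}-\nu.$$
Thus $\|A_ju\|\le s$ implies $\|u_1\|\le4\delta$ and $\|P_ju\|\le5\delta$.

Now let $v\in V_j$ be a unit vector, so that $\|v-P_jv\|\le\nu$. Every unit $u$ with $\|A_ju\|\le s$ satisfies
$$|\langle u,v\rangle|\le\|P_ju\|+\nu\le6\delta.$$
The component of $v$ on singular values below $s$ therefore has norm at most $6\delta$.

Amplification maps the rest of $v$ to within $\delta$ of a vector $A_jv'$ with $\|v'\|\le1/s$. By the definition of $Q_j$, the part of $A_jv'$ outside $V_{j+1}$ has norm at most $\nu/s=\delta$. So the output is within trace distance $8\delta$ of a state supported on $V_{j+1}$. By convexity the same holds for mixed inputs supported on $V_j$. After $k$ stages the error is at most $\epsilon/2+8k\delta=3\epsilon/4$.

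The total number of simulation calls is
$$q=O\big(k\,s^{-1}\Delta^{-1}\log(1/\delta)\log(1/\nu)\big)=\sqrt D\cdot\mathrm{poly}(\log D,1/\gamma,1/\epsilon).$$
Using $O(q/\epsilon)$ examples per call adds at most $\epsilon/4$ to the error and costs $O(q^2/\epsilon)$ examples in total. The memory holds $k+1$ registers and $O(1)$ ancillas. ∎

The proof of Theorem 1(c) also applies here. Under its assumptions, a classical learner with $c\sqrt D$ bits has error at least $1/3$ on some distribution, however many examples it receives.

## 5. Conclusion

We have shown that a perceptron can keep its weights in amplitudes and still learn from an adversarial classical stream. At constant margin, polylogarithmically many qubits give a polynomial mistake bound, while classical learners with far more memory can be made to err at a constant rate. For small quantum memory and adaptive examples, the exponent of that polynomial is $\Theta(1/\gamma)$. Training on independent examples before making a prediction has polynomial cost in $1/\gamma$ as well.

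Two questions remain open. Our quantum lower bound uses adaptivity, and we do not know whether the exponent must grow with $1/\gamma$ when the stream is fixed in advance. Both algorithms also assume exact separability, and we do not know how much label noise a learner of this size can tolerate.

## Appendix: Proofs

*Proof of Lemma 1.* The expected number of promotions is the expectation of
$$M_{-y}\Big(\sum_i(F_{z_i}^\dagger F_{z_i})^{(i)}\Big)M_{-y}.$$
All of these operators are functions of the commuting $X^{(i)}$, so it suffices to consider a joint eigenspace. Let $b_i$ be the eigenvalue of $B^{(i)}$ and $u$ that of $y\bar X$. The $b_i$ have average $(1-u)/2$, and by convexity
$$|1-b_i+z_ib_i|^2\le1-(1-r^2)b_i.$$

We have $1-r^2\ge\frac\gamma2(1-\frac\gamma4)$. If $u\le\gamma/4$, the sum over $i$ is therefore at most $k\big(1-\frac\gamma4(1-\frac\gamma4)^2\big)\le\alpha k$. If $u>\gamma/4$, the sum is at most $k$, and $M_{-y}^2=(1+e^{2\beta u})^{-1}\le1/T$. The displayed operator is thus at most $\alpha kM_{-y}^2+(k/T)I$. ∎

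*Proof of Lemma 2.* Call the voter $v$. Since $I/D\succeq\rho_*/D$, it suffices to show that $v$ is never killed with probability at least $Dp$ when it starts in the state $\rho_*$.

**Step 1: survival as a polynomial.** Purify the remainder of the run. That is, purify all initial states and keep discarded voters aside. Record every measurement outcome, and every random choice except the tag of $v$, in a fresh history register. Each step is then an isometry controlled on the history.

For $z\in\mathbb C$, let $\Psi(z)$ be the final vector when each filter of $v$ is replaced by the single operator $F_z$ and recorded as a pass. If $v$ has tag $z$, it is never killed with probability $\|\Psi(z)\|^2$.

On every branch $v$ is filtered at most $L$ times, and $F_1=I$. Consequently
$$g(z)=\langle\Psi(1),\Psi(z)\rangle$$
is a polynomial of degree at most $L$, with $g(1)=1$ and $|g(z)|\le\|\Psi(z)\|\le1$ on the unit disc.

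Let $\Xi_j$ be the final vector of the run with $z=1$ in which each branch is frozen just before the $j$th filter of $v$. Let $C_j$ apply the current $B$ to $v$ on frozen branches and vanish on the others, so that $0\preceq C_j\preceq I$. We have $dF_z/dz=B$, and at $z=1$ all later steps are isometries. The product rule therefore gives
$$g'(1)=\sum_{j=1}^L\langle\Xi_j,C_j\Xi_j\rangle. \tag{5}$$

**Step 2: predictions barely disturb one voter.** Define $\Xi_j'$ in the same way, but omit the term of $v$ from $\bar X$ whenever $v$ is on the committee. In this run nothing acts on $v$, so its state is $\rho_*$ on every branch. By (1),
$$\langle\Xi_j',C_j\Xi_j'\rangle\le\frac{1-\gamma}2.$$

To compare the two runs, put $\vartheta(u)=\arctan e^{-\beta u}$ and $\Theta=\vartheta(y\bar X)$. Then $M_y=\cos\Theta$ and $M_{-y}=\sin\Theta$. Let $\Theta'$ be the corresponding operator with $v$ omitted. It commutes with $\Theta$.

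The function $\vartheta$ satisfies
$$\Big|\frac{d\vartheta}{du}\Big|\le\beta\sin\vartheta,\qquad\Big|\frac{d\ln\sin\vartheta}{du}\Big|\le\beta.$$
For $|u-u'|\le1/k$ it follows that
$$|\vartheta(u)-\vartheta(u')|\le\frac\beta k\,e^{\beta/k}\min\{\sin\vartheta(u),\sin\vartheta(u')\}.$$
Since $e^{2\beta/k}\le2$, the positive operator $E=I-\cos(\Theta-\Theta')$ obeys
$$E\preceq(\beta/k)^2\sin^2\Theta,\qquad E\preceq(\beta/k)^2\sin^2\Theta'.$$

The two runs apply identical isometries, except for predictions made with $v$ on the committee. On those branches the two isometries $U,U'$ satisfy $U'^\dagger U=I-E$. For any vectors $\psi,\psi'$,
$$|\langle\psi',E\psi\rangle|\le\tfrac12\big(\langle\psi,E\psi\rangle+\langle\psi',E\psi'\rangle\big).$$
Round $t$ therefore changes the inner product of the two runs by at most $\frac12(\beta/k)^2(\pi_t+\pi_t')$. Here $\pi_t$ and $\pi_t'$ are the probabilities, in the two runs, that round $t$ is a mistake with $v$ on the committee.

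Each such mistake promotes $v$ or freezes the branch. So $\sum_t\pi_t\le L$ and $\sum_t\pi_t'\le L$, however large $T$ is. Thus $|1-\langle\Xi_j',\Xi_j\rangle|\le L(\beta/k)^2$, and the two states have trace distance at most $\sqrt{2L}\,\beta/k\le\gamma/8$. By (5),
$$g'(1)\le L\Big(\frac12-\frac{3\gamma}8\Big). \tag{6}$$

**Step 3: from $z=1$ to the actual tags.** By Hadamard's three-circles theorem,
$$\varphi(t)=\ln\max_{|z|=e^{-t}}|g(z)|$$
is convex. We have $\varphi(0)=0$ and $\varphi(t)\ge\ln|g(e^{-t})|=-g'(1)t+O(t^2)$ as $t\to0$. Convexity then gives $\varphi(t)\ge-g'(1)t$ for all $t\ge0$. Taking $t=\gamma/4$ and using (6),
$$\max_{|z|=r}|g(z)|^2\ge\exp(-\gamma L/4+3\gamma^2L/16).$$

Write $g(z)=\sum_{n=0}^Lg_nz^n$. By Parseval's identity and the Cauchy–Schwarz inequality, the survival probability averaged over the tag is at least
$$\frac1{L+1}\sum_{a=0}^L|g(r\omega^a)|^2=\sum_{n=0}^L|g_n|^2r^{2n}\ge\frac{\max_{|z|=r}|g(z)|^2}{L+1}\ge Dp.\qquad∎$$

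*Proof of Lemma 3.* Set
$$m=\Big\lfloor\frac1{4\gamma}\Big\rfloor,\quad n=2\lceil S+2\gamma^{-2}\ln D\rceil,\quad K=\Big\lfloor\frac D{mn}\Big\rfloor,\quad R=\lfloor D^{1/4}\rfloor,\quad\ell=n^8,\quad N=(\ell R)^m.$$
The quantity $S+\gamma^{-2}\log_2D$ lies between $16$ and $D^{\gamma/50}$, and $n$ is at most its square. Also $m\ge1/(8\gamma)$. Hence
$$D\ge2^{800},\quad n\ge\max\{S+1,\;64m^2\ln D\},\quad n^m\le D^{1/100},\quad K\ge D/n^2, \tag{7}$$
and $100T\le R^m\le N\le D^{m/3}$.

**Step 1: the process.** There are $m$ groups of $n$ *users*. Each user owns $K$ diagonal coordinates, and one of them, its *key*, is chosen uniformly and independently. The target is uniform on the $mn$ keys.

In each round, draw the label $y$ and all owned diagonal entries as independent uniform signs. All other entries are zero. Then overwrite the key entry of every *active* user with $y$.

Activity is defined recursively. A $0$-phase is one round. A $j$-phase consists of $\ell R$ consecutive $(j-1)$-phases, called its *parts*. The whole process is one $m$-phase. Every phase of order less than $m$ is independently marked as a *probe* with probability $1/R$. A round is *$j$-open* if the phases of orders $0,\dots,j-1$ that contain it are all probes. In particular, every round is $0$-open.

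For $1\le j\le m$, each $j$-phase controls the users $1,\dots,n$ of group $j$ as follows.

- At the start of the phase all their scores are zero.
- For each part, choose $u$ uniformly from $\{0,\dots,n\}$ if the part is a probe, and set $u=n$ otherwise.
- In the $(j-1)$-open rounds of the part, the active users of group $j$ are the unaccused users $i\le u$. In its other rounds none of them is active.
- After a probe, let $W$ be its fraction of correct predictions. Add $W(\mathbf 1[u=i]-\mathbf 1[u=i-1])$ to the score of each user $i$.
- A user whose score reaches $n^5$ is *accused* for the rest of the $j$-phase.

The scores detect the users on whom the learner relies, and those users are then switched off.

**Step 2: the learner errs often.** Let $v_j$ be the largest expected fraction of correct predictions in a $j$-phase played with all higher groups inactive. The maximum is over keys, starting rounds and initial memory states. With no active users the label is independent of the matrix, so $v_0=1/2$.

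For part $s$ of such a phase, let $w_s(u)$ be its expected fraction of correct predictions, given the past and the value $u$. This does not depend on whether the part is a probe, and $w_s(0)\le v_{j-1}$. Given only the past, the expected fraction is at most $w_s(n)+1/R$. The expected change in the score of user $i$ is
$$\frac{w_s(i)-w_s(i-1)}{R(n+1)}.$$

This change vanishes once $i$ is accused, so every expected final score is at most $n^5+1$. Summing over users and parts gives
$$\sum_s\mathbb E[w_s(n)-w_s(0)]\le R(n+1)\,n\,(n^5+1)\le4Rn^7.$$
Dividing by $\ell R$ yields $v_j\le v_{j-1}+1/R+4/n$. By (7), $v_m\le0.51$, which is the first claim.

**Step 3: few users are accused.** Fix the probe marks, and suppose that no phase has more than $2\ell$ probes among its parts. We show that in any one $j$-phase,
$$\Pr[\text{at least }n/2\text{ users of group }j\text{ are accused}]\le2^{1-n}. \tag{8}$$

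Given the keys, the past influences this phase only through two things. One is the learner's memory. The other is the collection of sets $\{i\le u:\ i\text{ unaccused}\}$ for the higher groups. These sets stay constant during the phase and take at most $mn$ bits.

For every value of the keys, the joint state of the memory and these bits is at most the identity. Replacing it by the maximally mixed state therefore reduces any probability by a factor of at most $2^{S+mn}$. We make this replacement, so the keys are now independent of the starting state.

Fix a set $A$ of $n/2$ users of group $j$, and let $\mathcal E$ be the event that all of them are accused. For $A'\subseteq A$, let $P(A')$ be the probability of $\mathcal E$ when the overwriting is skipped for the users in $A\setminus A'$.

If $i\in A\setminus A'$, the values $u=i$ and $u=i-1$ produce identically distributed parts. The score of $i$ is then a martingale with at most $2\ell$ increments, each bounded by $1$. The maximal Azuma inequality gives $P(A')\le e^{-n^2/4}$. Hence
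$$P(A)\le|\Lambda|+2^{n/2}e^{-n^2/4},\qquad\Lambda=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}P(A'). \tag{9}$$

Let $\mathcal T$ be the set of $(j-1)$-open rounds of the phase. Then $|\mathcal T|\le R(2\ell)^m\le D^{0.34}$. Let $\xi_{i,t}$ be $y$ times the key entry of user $i$ in round $t$ if that user is active, and $0$ otherwise. Overwriting that entry multiplies the density of the example by $1+\xi_{i,t}$. Writing $\mathbb E_0$ for the experiment with no overwriting in $A$, we obtain
$$\Lambda=\mathbb E_0\Big[\mathbf 1_{\mathcal E}\prod_{i\in A}\Big(\prod_{t\in\mathcal T}(1+\xi_{i,t})-1\Big)\Big]=\sum_{\tau\in\mathcal T^A}\mathbb E_0\Big[\mathbf 1_{\mathcal E}\prod_{i\in A}\xi_{i,\tau_i}\prod_{t>\tau_i}(1+\xi_{i,t})\Big]. \tag{10}$$

Fix $\tau$ and the keys. Run the phase with the weights of this term, averaging over the matrix entries. After round $t$ this gives a Hermitian operator $\sigma_t$ on the memory and a classical record. The record holds the starting bits, the values $u$, the labels and the predictions, so it determines $\mathcal E$. For $i\in A$, the operator $\sigma_t$ does not depend on the key of $i$ while $t<\tau_i$.

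Let $J=\{i:\tau_i=t\}$ and $d=|J|$. If $d=0$, round $t$ acts as a channel and does not increase the trace norm.

If $d\ge1$, consider one block $\sigma$ of the record, with the current $u$ and label included. Let $G(x)$ be the resulting operator on the memory and the prediction when the coordinates owned by $J$ take the values $x\in\{\pm1\}^{dK}$. It acts on $S+1\le n$ qubits, satisfies $\|G(x)\|_1\le\|\sigma\|_1$, and does not depend on the keys of $J$.

The new block is either zero or, up to sign, the Fourier coefficient of $G$ at the set of those $d$ keys. There are $K^d$ equally likely such sets. By (2) and the Cauchy–Schwarz inequality, the trace norm of the new block, averaged over those keys, is at most
$$2(n/K)^{d/2}\|\sigma\|_1\le(4n/K)^{d/2}\|\sigma\|_1.$$

Summing over blocks and iterating over rounds bounds each term of (10) in absolute value by $(4n/K)^{n/4}$. By (7), $2\sqrt{n/K}\le D^{-0.48}$, so
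$$|\Lambda|\le\big(2|\mathcal T|\sqrt{n/K}\big)^{n/2}\le D^{-0.07n}.$$

Restoring the true starting state and taking a union bound over $A$ costs a factor $2^{S+mn+n}\le2^{3mn}\le D^{0.01n}$. By (9), the probability in (8) is at most
$$D^{-0.06n}+2^{3mn+n/2}e^{-n^2/4}\le2^{1-n}.$$

**Step 4: the margin holds.** We exclude three kinds of event.

- A given phase has more than $2\ell$ probes among its parts with probability at most $e^{-\ell/3}$, by the Chernoff bound.
- If no phase does, a given phase accuses at least $n/2$ users with probability at most $2^{1-n}$, by (8).
- In a given round, $y$ times the sum of the key entries of the inactive users is below $-n/4$ with probability at most $e^{-n/(32m)}\le D^{-2m}$, by Hoeffding's inequality.

There are at most $2D^{m/3}$ phases, including single rounds. So with probability at least $0.99$ none of these events occurs.

In that case, take a round that is not $m$-open, and let $j$ be least such that it is not $j$-open. The round is $(j-1)$-open and its $(j-1)$-phase is not a probe. More than $n/2$ users of group $j$ are therefore active, and
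$$y\operatorname{tr}(X\rho_*)\ge\frac{n/2-n/4}{mn}=\frac1{4m}\ge\gamma.$$

Finally, each round is $m$-open with probability $R^{-m}$. A fixed window of $T$ rounds contains such a round with probability at most $0.01$. This proves the second claim. ∎

## References

1. A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
2. N. Wiebe, A. Kapoor, K. M. Svore. Quantum perceptron models. arXiv:1602.04799.
3. X. Sun, M. Roget, G. Di Molfetta, H. Kadri. On quantum perceptron learning via quantum search. arXiv:2503.17308.
4. D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz, R. de Wolf. Exponential separation for one-way quantum communication complexity, with applications to cryptography. arXiv:quant-ph/0611209.
5. S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.
6. J. Kallaugher, O. Parekh, N. Voronova. Exponential quantum space advantage for approximating maximum directed cut in the streaming model. *STOC*, 2024.
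7. H. Zhao, A. Zlokapa, H. Neven, R. Babbush, J. Preskill, J. R. McClean, H.-Y. Huang. Exponential quantum advantage in processing massive classical data. arXiv:2604.07639.
8. N. Voronova. Four ways to stream: exponential separations from random order and quantum memory. arXiv:2610.06727.
9. V. Srinivas, D. P. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. arXiv:2204.09837.
10. B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.
11. S. Aaronson. Limitations of quantum advice and one-way communication. *Theory of Computing* 1, 2005.
12. S. Aaronson, G. Rothblum. Gentle measurement of quantum states and differential privacy. *STOC*, 2019.
13. C. Bădescu, R. O'Donnell. Improved quantum data analysis. *STOC*, 2021.
14. D. Sutter, M. Berta, M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics* 352, 2017.
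15. Nearly optimal online PCA with linear memory. arXiv:2612.21107.
16. D. Boneh, A. Sahai, B. Waters. Fully collusion resistant traitor tracing with short ciphertexts and private keys. *EUROCRYPT*, 2006.
17. H. Kaplan, Y. Mansour, K. Nissim, U. Stemmer. Separating adaptive streaming from oblivious streaming using the bounded storage model. *CRYPTO*, 2021.
18. Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation* 121, 1995.
19. A. Gilyén, Y. Su, G. H. Low, N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838.
20. E. Campbell. Random compiler for fast Hamiltonian simulation. *Physical Review Letters* 123, 070503, 2019.
21. A. Ben-Aroya, O. Regev, R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. *FOCS*, 2008.
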